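# The Price of Regret in Strongly Convex Smoothed Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For online optimization with $m$-strongly convex hitting costs and squared $\ell_2$ movement costs, Goel, Lin, Sun and Wierman showed that the optimal competitive ratio is $C=\frac12(1+\sqrt{1+4/m})$. Their low-regret algorithm only has a ratio of order $1/m$, and they asked whether this loss is necessary. We determine the trade-off, up to absolute constants, on every compact convex action set. Let $D$ be the radius of the set around the initial point. The best ratio compatible with static regret $(1-\delta)D^2/2$ is $\Theta(m^{-1/2}+\delta^3/m)$. Thus their $O(\sqrt{TL})$ regret bound forces ratio $\Omega(1/m)$, and there is a threshold at regret exactly $D^2/2$. For ratios $(1+\varepsilon)C\le 1/(100m)$, the best $L$-constrained regret is
$$\Theta\Big(\min\{L/m,\,D\sqrt{TL}\}+D^2\log\big(2+\tfrac1{\varepsilon+m}\big)\Big).$$
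In particular, the exact ratio $C$ is compatible with regret independent of the horizon. The additive price is $\Theta(D^2\log(1/m))$.

## 1 Introduction

In Smoothed Online Convex Optimization (SOCO), a learner is shown a convex function $f_t$ in each round and then selects a point $x_t$. It is charged the *hitting cost* $f_t(x_t)$ and a *movement cost*, which in this paper is $\frac12\|x_t-x_{t-1}\|^2$. The model grew out of capacity provisioning in data centers [12], and the version with squared movement arises in regression and control [8].

Two benchmarks are in use. The *competitive ratio* compares the learner multiplicatively with the best offline path. The *$L$-constrained regret* compares it additively with the best path whose movement cost is at most $L$. For norm movement costs, Andrew et al. [1] showed that sublinear regret and a constant ratio are incompatible in their model, where the two benchmarks use different lookahead. Daniely and Mansour [5] later combined the two kinds of guarantee for metrical task systems.

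For $m$-strongly convex costs, the competitive ratio alone is settled. Online Balanced Descent (OBD) [4] achieves $3+O(1/m)$ [8]. Goel, Lin, Sun and Wierman [7] showed that Regularized OBD (R-OBD) achieves the optimal value
$$C=\tfrac12\Big(1+\sqrt{1+4/m}\Big).$$
They also showed that a different tuning of R-OBD has $O(\sqrt{TL})$ regret over $T$ rounds, with ratio $\max\{C,\frac34+\frac1m\}$ [7, Corollary 1]. For small $m$ this is about the square of the optimum. They left open whether sublinear regret is compatible with a ratio of optimal order.

The closest later result is due to Zhang, He, Jiang and Lu [14]. For convex costs on a bounded set, they combine two algorithms, losing $O(1)$ against the first and $O(\sqrt{T\log T})$ against the second. With R-OBD as the first algorithm, this gives cost $C\cdot cost(OPT)+O(1)$ together with sublinear regret. Because of the additive constant, it does not bound the competitive ratio as defined in [7]. Its regret bound also grows with $T$, even against a stationary comparator. Bhuyan, Mukherjee and Wierman [3] study a different trade-off, between adversarial and stochastic inputs. We know of no earlier lower bound for all algorithms that links the two benchmarks of [7].

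**Contributions of this paper.** We answer the question of [7] with matching lower and upper bounds.

First, we show that the loss in [7, Corollary 1] is unavoidable. If the static regret is at most $(1-\delta)D^2/2$, where $D$ is the largest distance from the initial point, then the ratio is at least $\delta^3/(10m)$ (Theorem 1). A bound of the form $O(\sqrt{TL})$ vanishes at $L=0$, so it forces ratio $\Omega(1/m)$.

Second, we show that the optimal constant has a further price. Every $C$-competitive algorithm has static regret $\Omega(D^2\log(1/m))$ as $m\to0$ (Theorem 2).

Third, we give algorithms that match both bounds. Scaled OBD has static regret at most $D^2/2$ and ratio $O(C)$, and it is optimal up to constants for every smaller regret budget (Theorem 4). Hedged OBD has ratio exactly $C$, with no additive term, and its regret for small $m$ is $O(L/m+D^2\log(1/m))$ at every horizon (Theorem 5). For strongly convex costs, this removes both loss terms in the guarantee of [14].

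Finally, we show that the dependence on $L$ is also optimal (Theorem 3), and we assemble the full trade-off in Section 5.

## 2 Model & Preliminaries

The action set $\mathcal X\subset\mathbb R^d$ is compact and convex, and contains the initial point $x_0=0$. The norm is Euclidean, and $D=\max_{x\in\mathcal X}\|x\|>0$. The hitting costs $f_t:\mathbb R^d\to\mathbb R_{\ge0}$ are $m$-strongly convex. All minimizations are over $\mathcal X$, and $v_t=\arg\min f_t$. A *path* is a sequence $u_0=0,u_1,\dots,u_T\in\mathcal X$, and its cost is
$$cost(u)=\sum_{t=1}^T\Big(f_t(u_t)+\tfrac12\|u_t-u_{t-1}\|^2\Big).$$
All constants in $O,\Omega,\Theta$ in our results are absolute. In particular, they do not depend on $d$ or $\mathcal X$.

**Competitive Ratio and Regret.** We use the definitions of [7]. An algorithm is *$\rho$-competitive* if $cost(ALG)\le\rho\cdot cost(OPT)$ on every instance, where $OPT$ is the cheapest path. Its *$L$-constrained regret* is the supremum of $cost(ALG)-cost(u)$ over instances and over paths $u$ with movement cost at most $L$. *Static regret* is the case $L=0$, in which the comparator stays at $x_0$. A lower bound on static regret holds for every $L$, and also against the best fixed point in hindsight.

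Our lower bounds let the algorithm know $m$, $T$ and $L$. They also cover randomized algorithms against an oblivious adversary, since by convexity playing the expected action is never more expensive [2].

**Regularized OBD.** Let $\lambda=1/C$. We will use
$$\lambda=m(C-1),\qquad m^{-1/2}\le C\le 1+m^{-1/2}.$$
Our algorithms simulate the following $C$-competitive tuning of R-OBD [7], started at $a_0=0$:
$$a_t=\arg\min_x\ f_t(x)+\tfrac12\|x-a_{t-1}\|^2+\tfrac\lambda2\|x-v_t\|^2. \tag{1}$$
We denote its cost in round $t$ and the value of its regularizer by
$$A_t=f_t(a_t)+\tfrac12\|a_t-a_{t-1}\|^2,\qquad P_t=\tfrac\lambda2\|a_t-v_t\|^2.$$

Deleting the regularizer from (1) gives the *greedy algorithm*. It has ratio at most $1+1/m$ and $L$-constrained regret at most $\min\{L/m,\,2D\sqrt{2TL}\}$. These bounds are implicit in the analysis of [7] and follow from Lemma 1 in the appendix.

## 3 Lower Bounds

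All our lower bounds use isotropic quadratics with minimizers on one line segment. The first identifies a level of regret below which the order $m^{-1/2}$ is lost.

**Theorem 1.** *Let $0<\delta\le1$ and $T\ge1/m$. Any algorithm with static regret at most $(1-\delta)D^2/2$ has competitive ratio at least $\delta^3/(10m)$.*

In the proof, the minimizer drifts away from $x_0$ for about $\delta/m$ rounds. The drift is slow enough that following it is cheap, and brief enough that ignoring it is also cheap. A steep cost then appears at one end of the segment. The regret bound keeps the learner from getting too far from $x_0$, so it pays heavily if the steep cost appears at the far end.

The proof only needs $\mathcal X$ to contain a point of norm $D$. Letting $D\to\infty$ shows that on an unbounded action set, any finite bound on static regret forces ratio at least $1/(10m)$.

One round of this dilemma costs only $O(D^2)$. The next result shows that a nearly optimal algorithm can be made to pay it many times.

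**Theorem 2.** *Let $\varepsilon\ge0$ and $T\ge1/m$. Any $(1+\varepsilon)C$-competitive algorithm has static regret at least*
$$D^2\Big(\frac1{10}\log_2\frac1{\varepsilon+m^{1/4}}-1\Big).$$

The construction works on the time scale $m^{-3/4}$. This lies between the response time $m^{-1/2}$ of R-OBD and the response time $m^{-1}$ of the greedy algorithm. On this scale, moving the minimizer to the middle of the segment costs almost nothing under either benchmark.

From the middle, the adversary threatens the wait-then-jump instance of [7, Theorem 1] toward the far end. It then jumps back to $x_0$ and repeats. The learner can lean toward $x_0$ only as far as its earlier savings allow. We show that these savings essentially at most double in each repetition.

Our last lower bound concerns the dependence on $L$, and it assumes no competitive guarantee. For related bounds in terms of the path length of the minimizers, see [11].

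**Theorem 3.**

1. *If $m\le1/75$, $T\ge1/m$ and $0<L\le D^2T$, then every algorithm has $L$-constrained regret $\Omega(\min\{L/m,\,D\sqrt{TL}\})$.*
2. *For all $m,L>0$, the minimax $L$-constrained regret tends to $L/m$ as $T\to\infty$.*

## 4 Algorithms

Each of the first two lower bounds suggests a quantity that an algorithm should track. For Theorem 1, it is the regret budget left to pay for a forced return to $x_0$. For Theorem 2, it is the amount saved against the competitive guarantee. Both of our algorithms follow R-OBD until the relevant quantity crosses a threshold. Neither needs to know $T$ or $L$.

### 4.1 Scaled OBD

Scaled OBD (S-OBD) follows R-OBD for as long as it can afford to return to $x_0$. After that it plays a scaled copy $\pi_ta_t$, keeping $\pi_t^2D^2/2$ of its budget in reserve. Reserving the cost of a return to a baseline is an idea also used in learning-augmented SOCO [10].

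> **Algorithm 1: S-OBD**, with parameter $\delta\in[0,1]$.
>
> 1. Let $W_t=(1-\delta)D^2/2+\sum_{s\le t}(f_s(0)-A_s)$. Let $\tau$ be the first round with $W_\tau<\frac12\|a_\tau\|^2$. In rounds $t<\tau$, play $a_t$.
> 2. Set $\pi_{\tau-1}=\min\{1,\sqrt{2W_{\tau-1}}/D\}$. Set $a'_{\tau-1}=a_{\tau-1}/\pi_{\tau-1}$, or $a'_{\tau-1}=0$ if $\pi_{\tau-1}=0$. For $t\ge\tau$, let $a'_t=a_t$.
> 3. In each round $t\ge\tau$:
>    - Compute $G_t=\big(f_t(0)-f_t(a_t)-\|a_t-a'_{t-1}\|^2\big)/D^2$.
>    - Let $\pi_t$ be the projection of $\pi_{t-1}+\min\{\frac23G_t,\,2G_t\}$ onto $[0,1]$.
>    - Play $x_t=\pi_ta_t$.

The scale falls three times as fast as it rises. This asymmetry pays for the cross term in the movement cost, which lets the regret budget be met exactly.

**Theorem 4.** *Let $\delta\in[0,1]$. Run S-OBD if $\delta\le1/8$, and the greedy algorithm otherwise. The static regret is at most $(1-\delta)D^2/2$, and the competitive ratio is at most $40C+7000\,\delta^3/m$.*

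### 4.2 Hedged OBD

An algorithm with ratio exactly $C$ appears to have nothing to spend on a second objective. However, R-OBD remains $C$-competitive even if it is also charged $P_t$, a term that the analysis in [7] discards. We show that the same term controls its regret. So by the time R-OBD has accumulated excess regret of order $D^2$, it has saved an amount of order $\sqrt m\,D^2$.

Hedged OBD (H-OBD) spends these savings on a small prior weight for a low-regret expert, and then runs exponential weights.

> **Algorithm 2: H-OBD**, with parameters $\varepsilon\ge0$ and $\kappa\in(1,2]$.
>
> 1. Set $\gamma=1-1/\kappa$, $\eta=\gamma/(6D^2)$ and $\theta=(\varepsilon+\sqrt m)D^2$.
> 2. Let $\tau$ be the first round with $\sum_{s\le\tau}(P_s+\varepsilon A_s)\ge\theta$. In rounds $t<\tau$, play $a_t$.
> 3. Set $b_{\tau-1}=a_{\tau-1}$ and $w_{\tau-1}=1-e^{-\eta\theta}$.
> 4. In each round $t\ge\tau$:
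>    - Let $b_t$ minimize $f_t(x)+\frac\kappa2\|x-b_{t-1}\|^2$, and let $B_t$ be the minimum value.
>    - Set $Z_t=(1-w_{t-1})e^{-\eta A_t}+w_{t-1}e^{-\eta B_t}$ and $w_t=w_{t-1}e^{-\eta B_t}/Z_t$.
>    - Play $x_t=(1-w_t)a_t+w_tb_t$.

Step 4 draws on known ideas. The analysis uses the mix loss of Vovk [13], and skewed priors were used to protect one expert in [6]. Updating the weights with the current round's costs appears in [14]. Li and Zhang [9] overcharge movement to allow a constant learning rate, in a model with norm movement and no lookahead. What is new here is that the prior is paid for out of $\sum_t P_t$, which preserves the exact ratio.

**Theorem 5.** *For every $m>0$, H-OBD is $(1+\varepsilon)C$-competitive. For all $T$ and $L$, its $L$-constrained regret is at most*
$$\min\Big\{\Big(\kappa-1+\frac{\kappa^2}m\Big)L,\ 2\kappa D\sqrt{2TL}\Big\}+\Gamma D^2,$$
*where*
$$\Gamma=\frac3\gamma+\frac6\gamma\ln\Big(1+\frac6{\gamma(\varepsilon+\sqrt m)}\Big).$$
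*Moreover, for every path $u$, its cost is at most $\sum_tf_t(u_t)+2\kappa D\sum_t\|u_t-u_{t-1}\|+\Gamma D^2$.*

The choice $\varepsilon=0$ is allowed. Taking $\kappa$ close to $1$ brings the coefficient of $L$ arbitrarily close to the optimal value $1/m$ from Theorem 3. The last statement gives horizon-independent regret against the best fixed point in hindsight as well.

## 5 Balancing Regret and Competitive Ratio

We now combine the lower and upper bounds. We first fix the regret and optimize the ratio.

**Corollary 1.** *Let $m\le1$, $T\ge1/m$ and $R\ge0$. The optimal competitive ratio among algorithms with static regret at most $R$ is*
$$\Theta\Big(\frac1{\sqrt m}+\frac{\max\{0,\,1-2R/D^2\}^3}{m}\Big).$$

Next we fix the ratio and optimize the regret.

**Corollary 2.** *Let $T\ge1/m$, $0\le L\le D^2T$ and $\varepsilon\ge0$, with $(1+\varepsilon)C\le1/(100m)$. The optimal $L$-constrained regret among $(1+\varepsilon)C$-competitive algorithms is*
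$$\Theta\Big(\min\Big\{\frac Lm,\,D\sqrt{TL}\Big\}+D^2\log\Big(2+\frac1{\varepsilon+m}\Big)\Big).$$

A restriction of this order on the ratio is needed, because at ratio $1+1/m$ the greedy algorithm removes the second term. As $m\to0$, the trade-off is as follows.

| Competitive ratio | Optimal static regret |
|---|---|
| exactly $C$ | $\Theta(D^2\log(1/m))$ |
| $(1+\varepsilon)C$, with $m\le\varepsilon\le1/2$ | $\Theta(D^2\log(1/\varepsilon))$ |
| at least $40C$, but $o(1/m)$ | $(\frac12-o(1))D^2$ |
| at least $1+1/m$ | $0$ |

Theorems 1 and 2 rely on the ratio having no additive term, as in [7]. This is essential: by (8) below, zero static regret is compatible with cost at most $37C\cdot cost(OPT)+9D^2$. We have not determined the best constants in the two corollaries, or the trade-off for general Bregman movement costs.

# Appendices

Replacing $\mathcal X$ by $\mathcal X/D$ and $f_t(x)$ by $f_t(Dx)/D^2$ preserves $m$ and divides all costs by $D^2$. We therefore take $D=1$ in all proofs.

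We begin with two lemmas for the upper bounds, both variants of the potential argument in [7]. Recall that if $F$ is $\nu$-strongly convex and $y$ minimizes it over $\mathcal X$, then
$$F(u)\ge F(y)+\tfrac\nu2\|u-y\|^2\qquad\text{for all }u\in\mathcal X. \tag{2}$$
For $\kappa,\nu>0$, define
$$\psi_{\kappa,\nu}(s)=\min\big\{\tfrac12(\kappa+\kappa^2/\nu)s^2,\ 2\kappa s\big\}.$$

**Lemma 1.** *Let $u$ be a path and $y_{i-1},\dots,y_j\in\mathcal X$. Suppose that real numbers $r_t$ satisfy*
$$r_t+\tfrac{\kappa+\nu}2\|u_t-y_t\|^2\le\tfrac\kappa2\|u_t-y_{t-1}\|^2\qquad(i\le t\le j). \tag{3}$$
*Then*
$$\sum_{t=i}^jr_t+\tfrac\kappa2\|u_j-y_j\|^2\le\tfrac\kappa2\|u_i-y_{i-1}\|^2+\sum_{t=i+1}^j\psi_{\kappa,\nu}(\|u_t-u_{t-1}\|).$$
*The first term on the right is at most $2\kappa$. If $i=1$ and $y_0=0$, it is at most $\psi_{\kappa,\nu}(\|u_1-u_0\|)$.*

*Proof.* Let $s=\|u_t-u_{t-1}\|$, and consider
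$$\tfrac\kappa2\|u_t-y_{t-1}\|^2-\tfrac\kappa2\|u_{t-1}-y_{t-1}\|^2.$$
Since $\mathcal X$ has diameter at most $2$, this is at most $2\kappa s$. By Young's inequality, it is also at most $\frac12(\kappa+\kappa^2/\nu)s^2+\frac\nu2\|u_{t-1}-y_{t-1}\|^2$. So for $t>i$, the right side of (3) is at most $\frac{\kappa+\nu}2\|u_{t-1}-y_{t-1}\|^2+\psi_{\kappa,\nu}(s)$, and the sum telescopes. The last two claims follow from $\|u_i-y_{i-1}\|\le2$ and $\|u_1\|\le1$. ∎

Suppose $g_t$ is $\nu$-strongly convex and $y_t$ minimizes $g_t(x)+\frac\kappa2\|x-y_{t-1}\|^2$. Then (2) shows that (3) holds with
$$r_t=g_t(y_t)+\tfrac\kappa2\|y_t-y_{t-1}\|^2-g_t(u_t). \tag{4}$$
A path with movement cost at most $L$ has $\sum_t\|u_t-u_{t-1}\|\le\sqrt{2TL}$ by Cauchy–Schwarz. So the choice $g_t=f_t$, $\kappa=1$, $\nu=m$ gives the bounds for the greedy algorithm stated in Section 2.

**Lemma 2.** *For every path $u$ and every $j\le T$,*
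$$\sum_{t\le j}(A_t+P_t)+\tfrac12\|u_j-a_j\|^2\le C\cdot cost(u).$$

*Proof.* Apply Lemma 1 and (4) with $g_t=f_t+\frac\lambda2\|\cdot-v_t\|^2$, $\kappa=1$ and $\nu=m+\lambda=mC$. By (2) and $f_t\ge0$, we have $g_t\le(1+\lambda/m)f_t=Cf_t$ on $\mathcal X$. The movement cost of $u$ has coefficient at most $1+1/\nu=C$. ∎

For the lower bounds, fix $\omega\in\mathcal X$ with $\|\omega\|=1$, and let $y\in[0,1]$.

- A *flat request at $y$* is the cost $\frac m2\|x-y\omega\|^2$.
- A *steep request at $y$* is the cost $\frac K2\|x-y\omega\|^2$, where $K\ge m$ is a parameter.

By minimizing a quadratic, a learner at $z$ that receives a steep request at $y$ pays at least
$$\frac K{K+1}\cdot\frac12\|z-y\omega\|^2 \tag{5}$$
in that round. We pad shorter instances to length $T$ with flat requests at the last requested point. Every comparator below ends at that point, so the padding costs it nothing.

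## A Proof of Theorem 1

Let $\rho\ge1$ be the competitive ratio, and let $n=\lfloor\delta/m\rfloor\le T$. If $n=0$, the claimed bound is less than $1$, so assume $n\ge1$.

Issue flat requests at $t/n$ for $t=1,\dots,n-1$, and let $z=x_{n-1}$. In round $n$, issue a steep request at either $0$ or $1$. The point $z$ depends neither on this choice nor on $K$.

Suppose the request is at $0$. Staying at the origin costs
$$\frac m2\sum_{t<n}(t/n)^2\le \frac{mn}6\le\frac\delta6.$$
The regret bound and (5), with $K\to\infty$, give $\frac12\|z\|^2\le\frac12(1-\delta)+\delta/6$. Hence $\|z\|\le\sqrt{1-2\delta/3}\le1-\delta/3$.

Suppose instead that the request is at $1$. Following the minimizers costs $1/(2n)$, and $\|z-\omega\|\ge\delta/3$. Using (5) with $K\to\infty$ again,
$$\rho\ge n\delta^2/9\ge(\delta^3/m-1)/9.$$
Therefore $10\rho\ge9\rho+1\ge\delta^3/m$. ∎

## B Proof of Theorem 2

A *block* has parameters $n\ge1$ and $r\in(0,\frac12]$, and a sign $\sigma\in\{-1,1\}$. It consists of three stages of $n$ rounds each:

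1. flat requests at $rj/n$, for $j=1,\dots,n$;
2. $n-1$ flat requests at $r$, followed by a steep request at $r+\sigma r$;
3. flat requests at $(r+\sigma r)(1-j/n)$, for $j=1,\dots,n$.

The sign is first revealed by the steep request.

**Lemma 3.** *A block of either sign can be served by a path from $0$ to $0$ with hitting cost at most $\alpha r^2/2$ and movement cost at most $\beta r^2/2$, for each of the following choices:*

*(a) $\alpha=mn/3$ and $\beta=6/n$;*

*(b) $\alpha=\zeta\frac{mq^2}{1-q^2}$ and $\beta=\frac5n+\zeta\frac{1-q}{1+q}$, where $q\in(0,1)$ and $\zeta=(1-q^n)^{-2}$.*

*Proof.* Follow the minimizers in stages 1 and 3. This incurs no hitting cost, and movement cost at most $5r^2/(2n)$. In round $j$ of stage 2, play $(r+\sigma rp_j)\omega$, where $0=p_0\le\dots\le p_n=1$. This stage has hitting cost $\frac{mr^2}2\sum_{j<n}p_j^2$ and movement cost $\frac{r^2}2\sum_j(p_j-p_{j-1})^2$.

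For (a), take $p_j=j/n$. For (b), take $p_j=(q^{n-j}-q^n)/(1-q^n)$. Then $p_j^2\le\zeta q^{2(n-j)}$ and $(p_j-p_{j-1})^2=\zeta(1-q)^2q^{2(n-j)}$, and we sum the two geometric series. ∎

We now prove the theorem. Let $\mu=m^{1/4}$ and $\xi=32(\varepsilon+\mu)$. If $\xi>1$, the claimed bound is negative and holds on the instance with only flat requests at $0$. So assume $\xi\le1$, which implies $\mu\le1/32$. Set
$$r=\tfrac12,\qquad n=\lceil\mu^{-3}\rceil,\qquad K=1/\mu,\qquad k=\lfloor\log_2(1/\xi)\rfloor.$$
Since $n\le2\mu^{-3}$ and $k\le1/(32\mu)$, a sequence of $k$ blocks has at most $1/m\le T$ rounds.

**The offline cost of a block.** Apply Lemma 3(b) with $q=1-\lambda$. Since $mq=\lambda^2$,
$$\frac{mq^2}{1-q^2}+\frac{1-q}{1+q}=\frac{\lambda q+\lambda}{1+q}=\lambda.$$
Also $q^n\le1/(1+\lambda n)$, so $\zeta\le(1+C/n)^2$. As $C/n\le2\mu$, we obtain
$$C(\alpha+\beta)=\zeta+5C/n\le(1+2\mu)^2+10\mu\le1+15\mu.$$
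Hence any sequence of $j$ blocks satisfies $C\cdot cost(OPT)\le j(1+15\mu)/8$.

**The learner's savings.** The *base instance* consists of $k$ blocks of sign $-1$. Let $z_j$ be the learner's position just before the $j$-th steep request of this instance. Write $\langle z_j,\omega\rangle=\frac12-h_j$ and $S_j=h_1+\dots+h_j$. Whatever the sign of $h_j$,
$$\tfrac12\|z_j\|^2\ge\tfrac18-\tfrac12h_j,\qquad\tfrac12\|z_j-\omega\|^2\ge\tfrac18+\tfrac12h_j.$$

For $j\le k$, consider the instance with $j-1$ blocks of sign $-1$ followed by one block of sign $+1$. It agrees with the base instance before the $j$-th steep request, so the learner visits the same points $z_1,\dots,z_j$. Counting only the steep rounds, (5) and competitiveness give
$$\frac j8-\frac{S_{j-1}}2+\frac{h_j}2\le(1+\mu)(1+\varepsilon)(1+15\mu)\frac j8\le(1+\xi)\frac j8.$$
The last step holds because the product of the three factors is at most $e^{\xi/2}\le1+\xi$.

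Rearranging gives $S_j\le2S_{j-1}+j\xi/4$. Therefore
$$S_k\le2^k\cdot\frac\xi4\sum_{j\ge1}j2^{-j}=2^{k-1}\xi\le\frac12.$$

**The regret on the base instance.** The learner pays at least
$$\frac{k/8-S_k/2}{1+\mu}\ge\frac{(1-\mu)k}8-\frac14.$$
Staying at the origin costs at most $2n\cdot m/8\le\mu/2$ per block. So the static regret is at least
$$k\Big(\frac18-\frac{5\mu}8\Big)-\frac14\ge\frac k{10}-\frac14.$$
Since $k\ge\log_2\frac1{\varepsilon+\mu}-6$, the theorem follows. ∎

## C Proof of Theorem 3

Issue $N$ blocks with independent uniform signs, where $3nN\le T$. The learner's position $z$ before a steep request is independent of that block's sign, so $\mathbb E\|z-(r+\sigma r)\omega\|^2\ge r^2$. Apply (5) and Lemma 3, and let $K\to\infty$. Provided that $N\beta r^2/2\le L$, the $L$-constrained regret is at least
$$\tfrac12Nr^2(1-\alpha-\beta). \tag{6}$$

**Part 1.** Let $s=\min\{1/(75m),\sqrt{T/L}\}\ge1$ and $n=\lceil24s\rceil$. Then $24\le n\le25s\le1/(3m)$, and Lemma 3(a) gives $\alpha+\beta\le1/2$. Take
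$$N=\Big\lfloor\frac T{3n}\Big\rfloor\ge\frac T{150s}\ge\frac{Ls}{150},\qquad r^2=\min\Big\{\frac14,\frac{Ln}{3N}\Big\}.$$
The movement constraint holds, and (6) is at least $\min\{N/16,\,Ln/12\}\ge Ls/2400$. Finally, $Ls=\min\{L/(75m),\sqrt{TL}\}$.

**Part 2.** Use Lemma 3(b) with $q=1/(1+m)$. As $n\to\infty$, we have $\alpha\to1/(2+m)$ and $\beta\to m/(2+m)$. For each $n$, choose $N$ and $r\le\frac12$ with $N\beta r^2/2=L$. For all $T\ge3nN$, the bound (6) equals $L(1-\alpha-\beta)/\beta$, which tends to $L/m$ as $n\to\infty$. The greedy algorithm gives the matching upper bound. ∎

## D Proof of Theorem 4

If $\delta>1/8$, the greedy algorithm has zero static regret and ratio at most $1+1/m\le C+512\,\delta^3/m$. It remains to analyze S-OBD. We use the assumption $\delta\le1/8$ only in the last step.

If round $\tau$ never occurs, then S-OBD coincides with R-OBD and $W_T\ge0$, so both claims hold. Assume therefore that $\tau\le T$.

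By the definition of $\tau$, we have $\|a_{\tau-1}\|\le\pi_{\tau-1}$. So for all $t\ge\tau$, we have $x_{t-1}=\pi_{t-1}a'_{t-1}$ and $\|a'_{t-1}\|\le1$. Let $c_t$ be the algorithm's cost in round $t$, and write $\ell_t=\|a_t-a'_{t-1}\|$ and $\Delta_t=\pi_t-\pi_{t-1}$. Since $x_t-x_{t-1}=\pi_t(a_t-a'_{t-1})+\Delta_ta'_{t-1}$, convexity of $f_t$ gives
$$c_t\le(1-\pi_t)f_t(0)+\pi_tf_t(a_t)+\tfrac12(\pi_t\ell_t+|\Delta_t|)^2. \tag{7}$$

**Static regret.** Since $|\Delta_t|\le1$, we have $\ell_t|\Delta_t|\le\frac12\ell_t^2+\frac12|\Delta_t|$. So the last term of (7) is at most $\pi_t\ell_t^2+\frac12\pi_t|\Delta_t|+\frac12\Delta_t^2$. Using the identity $\Delta_t^2+\pi_t^2-\pi_{t-1}^2=2\pi_t\Delta_t$, we get
$$c_t-f_t(0)+\tfrac12(\pi_t^2-\pi_{t-1}^2)\le\pi_t\big(\Delta_t+\tfrac12|\Delta_t|-G_t\big).$$

If $G_t\ge0$, then $0\le\Delta_t\le\frac23G_t$. If $G_t<0$, then either $\pi_t=0$ or $\Delta_t=2G_t$. In each case the right side is nonpositive. Summing,
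$$\sum_{t\ge\tau}(c_t-f_t(0))\le\tfrac12\pi_{\tau-1}^2\le W_{\tau-1}.$$
By the definition of $W_{\tau-1}$, the static regret is at most $(1-\delta)/2$.

**Comparison with R-OBD.** Let $\phi_t=(1-\pi_t)^2$, so that $\phi_t-\phi_{t-1}=-2(1-\pi_t)\Delta_t-\Delta_t^2$. The last term of (7) is also at most $\pi_t\ell_t^2+\Delta_t^2$. Therefore
$$c_t+\phi_t-\phi_{t-1}\le f_t(a_t)+\ell_t^2+(1-\pi_t)(G_t-2\Delta_t).$$

If $G_t\ge0$, then either $\pi_t=1$ or $\Delta_t=\frac23G_t$, so the last term is nonpositive. If $G_t<0$, then $\Delta_t\ge2G_t$, so the last term is at most $3|G_t|\le3(f_t(a_t)+\ell_t^2)$. In both cases,
$$c_t+\phi_t-\phi_{t-1}\le4\big(f_t(a_t)+\ell_t^2\big).$$

For $t>\tau$, the right side is at most $8A_t$. For $t=\tau$, we have $\ell_\tau\le\|a_\tau-a_{\tau-1}\|+\sqrt{\phi_{\tau-1}}$, so it is at most $16A_\tau+8\phi_{\tau-1}$. Thus
$$\sum_{t\ge\tau}c_t\le16\sum_{t\ge\tau}A_t+9\phi_{\tau-1}.$$

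Let $A'=\sum_{t<\tau}A_t$. Then $\sqrt{\phi_{\tau-1}}\le1-\pi_{\tau-1}^2\le\delta+2A'$. Multiplying by $\sqrt{\phi_{\tau-1}}\le1$ and applying AM-GM gives $\phi_{\tau-1}\le\frac12\phi_{\tau-1}+\frac12\delta^2+2A'$. Hence $\phi_{\tau-1}\le\delta^2+4A'$. By Lemma 2,
$$cost(ALG)\le37\sum_tA_t+9\delta^2\le37C\cdot cost(OPT)+9\delta^2. \tag{8}$$

**Removing the additive term.** We show that round $\tau$ occurs only when the offline cost is large enough to absorb $9\delta^2$. Let $u$ be the optimal path and $V=cost(u)$.

*Case 1: $CV\ge\delta/2$.* Since $\delta\le1/8$, we have $9\delta^2\le18\delta CV\le3CV$.

*Case 2: $CV<\delta/2$.* Lemma 2 gives $\sum_{t\le\tau}A_t<\delta/2$ and $\|u_\tau-a_\tau\|^2<\delta$. Let $F=\sum_{t\le\tau}f_t(0)$. By the definition of $\tau$,
$$\tfrac12\ge\tfrac12\|a_\tau\|^2>W_\tau\ge\tfrac12-\delta+F.$$
Hence $F<\delta$, and $\|u_\tau\|\ge\sqrt{1-2\delta}-\sqrt\delta>\frac12$.

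By (2),
$$\|u_t\|^2\le2\|u_t-v_t\|^2+2\|v_t\|^2\le\tfrac4m\big(f_t(u_t)+f_t(0)\big).$$
Summing gives $\sum_{t\le\tau}\|u_t\|^2\le\frac4m(V+F)\le6\delta/m$. By Cauchy–Schwarz,
$$\frac1{16}<\|u_\tau\|^4=\Big(\sum_{t\le\tau}\langle u_t-u_{t-1},\,u_t+u_{t-1}\rangle\Big)^2\le2V\cdot\frac{24\delta}m.$$
So $V\ge m/(768\delta)$, and $9\delta^2\le7000\,(\delta^3/m)V$.

In both cases, (8) gives the claimed ratio. ∎

## E Proof of Theorem 5

We first show that the mix loss covers the entire cost of step 4, including the movement caused by changing the weights.

**Lemma 4.** *For $t\ge\tau$, we have $f_t(x_t)+\frac12\|x_t-x_{t-1}\|^2\le-\frac1\eta\ln Z_t$.*

*Proof.* Write $w=w_t$ and $w'=w_{t-1}$. For every $t\ge\tau$, including $t=\tau$, we have $x_{t-1}=(1-w')a_{t-1}+w'b_{t-1}$. Hence
$$x_t-x_{t-1}=(1-w)(a_t-a_{t-1})+w(b_t-b_{t-1})+(w-w')(b_{t-1}-a_{t-1}).$$
For positive weights $p_i$ that sum to one, $\|\sum_iy_i\|^2\le\sum_i\|y_i\|^2/p_i$. Apply this with the weights $1-w$, $w/\kappa$ and $\gamma w$. Together with the convexity of $f_t$ and $\|b_{t-1}-a_{t-1}\|\le2$, it gives
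$$f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|^2\le(1-w)A_t+wB_t+\frac{2(w-w')^2}{\gamma w}. \tag{9}$$

Let $\mathrm{kl}(w,w')=w\ln\frac w{w'}+(1-w)\ln\frac{1-w}{1-w'}$. The update rule gives the identity
$$-\tfrac1\eta\ln Z_t=(1-w)A_t+wB_t+\tfrac1\eta\,\mathrm{kl}(w,w'). \tag{10}$$
The function $p\mapsto\mathrm{kl}(p,w')$ and its derivative vanish at $w'$, and its second derivative is at least $1/p$. By Taylor's theorem,
$$\mathrm{kl}(w,w')\ge\frac{(w-w')^2}{2\max\{w,w'\}}.$$

The optimality of $b_t$ gives $B_t\le f_t(a_t)+2\kappa\le A_t+4$. Since $\eta\le1/12$, it follows that $w'/w=Z_te^{\eta B_t}\le e^{1/3}<3/2$. Therefore
$$\frac1\eta\,\mathrm{kl}(w,w')\ge\frac6\gamma\cdot\frac{(w-w')^2}{3w}=\frac{2(w-w')^2}{\gamma w}.$$
Comparing (9) with (10) completes the proof. ∎

If $\tau\le T$, the weight update gives
$$\prod_{t\ge\tau}Z_t=(1-w_{\tau-1})e^{-\eta\sum_{t\ge\tau}A_t}+w_{\tau-1}e^{-\eta\sum_{t\ge\tau}B_t}.$$
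We have $1-w_{\tau-1}=e^{-\eta\theta}$ and $1/w_{\tau-1}\le1+1/(\eta\theta)$. By Lemma 4, the cost from round $\tau$ onward is at most
$$\min\Big\{\sum_{t\ge\tau}A_t+\theta,\ \ \sum_{t\ge\tau}B_t+\frac1\eta\ln\Big(1+\frac1{\eta\theta}\Big)\Big\}. \tag{11}$$

**Competitive ratio.** If round $\tau$ never occurs, the cost is $\sum_tA_t$. Otherwise $\theta\le\sum_t(P_t+\varepsilon A_t)$, and we use the first entry of (11). In both cases, Lemma 2 gives
$$cost(ALG)\le(1+\varepsilon)\sum_t(A_t+P_t)\le(1+\varepsilon)C\cdot cost(OPT).$$

**Regret before round $\tau$.** Set $\tau=T+1$ if it never occurs. Fix a path $u$, and define
$$U_t=f_t(u_t)+\psi_{\kappa,m}(\|u_t-u_{t-1}\|),\qquad E=\sum_{t<\tau}(A_t-U_t).$$
Applying (2) to the objective in (1) gives
$$A_t+P_t+\tfrac{1+m+\lambda}2\|u_t-a_t\|^2\le f_t(u_t)+\tfrac12\|u_t-a_{t-1}\|^2+\tfrac\lambda2\|u_t-v_t\|^2.$$
We expand the last term, and then use Young's inequality and $\lambda/m\le m^{-1/2}$:
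$$\begin{aligned}\tfrac\lambda2\|u_t-v_t\|^2&=\tfrac\lambda2\|u_t-a_t\|^2+P_t+\lambda\langle u_t-a_t,\,a_t-v_t\rangle\\&\le\tfrac{\lambda+\gamma m}2\|u_t-a_t\|^2+P_t+\frac{P_t}{\gamma\sqrt m}.\end{aligned}$$
Since $1-\gamma=1/\kappa$, these combine to give
$$A_t-f_t(u_t)-\frac{P_t}{\gamma\sqrt m}+\tfrac{1+m/\kappa}2\|u_t-a_t\|^2\le\tfrac12\|u_t-a_{t-1}\|^2.$$

This is (3) with parameters $(1,m/\kappa)$. As $\psi_{1,m/\kappa}\le\psi_{\kappa,m}$, Lemma 1 yields $\gamma\sqrt m\,E\le\sum_{t<\tau}P_t$. Also $E\le\sum_{t<\tau}A_t$, because $U_t\ge0$. By the definition of $\tau$,
$$(\varepsilon+\gamma\sqrt m)E\le\sum_{t<\tau}(\varepsilon A_t+P_t)<\varepsilon+\sqrt m.$$
Hence $E\le1/\gamma$.

**Regret from round $\tau$ onward.** Lemma 1 and (4), applied to the points $b_t$, give
$$\sum_{t\ge\tau}B_t\le\sum_{t\ge\tau}U_t+2\kappa.$$
We have $2\kappa\le2/\gamma$. Adding the two phases and using the second entry of (11),
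$$cost(ALG)\le\sum_tU_t+\frac3\gamma+\frac6\gamma\ln\Big(1+\frac6{\gamma(\varepsilon+\sqrt m)}\Big)=\sum_tU_t+\Gamma.$$

The linear entry in the definition of $\psi_{\kappa,m}$ gives the last statement of the theorem. By Cauchy–Schwarz, it also gives the regret bound $2\kappa\sqrt{2TL}+\Gamma$. If $u$ has movement cost at most $L$, the quadratic entry gives $\sum_tU_t-cost(u)\le(\kappa-1+\kappa^2/m)L$, which is the remaining bound. ∎

## F Proofs of Corollaries 1 and 2

**Corollary 1.** The upper bound is Theorem 4 with $\delta=\max\{0,1-2R\}$. Theorem 1 gives the lower bound $\Omega(\delta^3/m)$.

For the term $\Omega(m^{-1/2})$, we check that the instance of [7, Theorem 1] fits within the horizon. Let $n=\lceil m^{-1/2}\rceil\le T$, and issue $n-1$ flat requests at $0$. An algorithm with finite ratio must remain at $0$, since the instance could be completed with zero offline cost. A steep request at $1$ then costs it at least $1/2$ in the limit $K\to\infty$. The path $u_t=t\omega/n$ costs at most $\frac12(1/n+mn/3)\le\sqrt m$. So the ratio is at least $1/(2\sqrt m)$. ∎

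**Corollary 2.** The hypothesis implies $m\le10^{-4}$. The upper bound is Theorem 5 with $\kappa=2$. Theorem 3 gives the first term of the lower bound.

For the second term, Theorem 1 with $\delta=1/2$ shows that a ratio below $1/(80m)$ forces static regret greater than $1/4$. This settles the case $\varepsilon\ge1$. For $\varepsilon\le1$, we have $\varepsilon+m^{1/4}\le2(\varepsilon+m)^{1/4}$. Together with Theorem 2, the static regret is then at least
$$\max\Big\{\frac14,\ \frac1{40}\log_2\frac1{\varepsilon+m}-\frac{11}{10}\Big\}=\Omega\Big(\log\Big(2+\frac1{\varepsilon+m}\Big)\Big).$$
The $L$-constrained regret is at least the static regret. It is therefore at least the larger of the two lower bounds, and so at least half their sum. ∎
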